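\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsbsy}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Solving bounded diagonal QCQPs with few constraints to high accuracy:\\ a KKT-based algorithm whose exponent is optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex diagonal QCQPs with $n$ variables and $m$ constraints, where the Hessians of the constraints span a space of dimension at most $r$ and all $\eps$-feasible points lie in a given ball. For fixed $r$ and $\eta>0$, we give a deterministic algorithm which finds an $\eps$-feasible and globally $\eps$-optimal point in time $(n+h^{k+\eta})(mL)^{O(m)}$, where $k=\max\{1,\lfloor r/2\rfloor\}$. Here $h\leq n$ is the number of classes of variables with equal quadratic coefficients in the constraints, and $L$ bounds the bit size of each coefficient and of $n$, $m$, $1/\eps$ and the radius. In particular, the time is almost linear in $n$ for three constraints, and for any fixed numbers of constraints and classes, whether or not the Shor relaxation is exact. Under the Strong Exponential Time Hypothesis (SETH) the exponent $k$ cannot be lowered, even if the last factor is replaced by $(mL)^{m^{O(1)}}$. The hard instances have $O((\log\log n)^2)$ constraints. In the same sense, block diagonal problems with $r\geq 3$ and blocks of order $r-1$ require an exponent of at least $r-1$.
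\end{abstract}

\section{Introduction}
Let $N=\{1,\ldots,n\}$ and $M=\{1,\ldots,m\}$. A diagonal Quadratically Constrained Quadratic Program (QCQP) has the form
\begin{equation}
\label{eq:qp}
\begin{array}{lll}
c^\star=\min & f_0(\bx)=\bx^\top{\bf D}\bx+2{\bf c}^\top\bx & \\[6pt]
& f_i(\bx)=\bx^\top{\bf A}^i\bx+2{\bf a}_i^\top\bx-b_i\leq 0 & i\in M,
\end{array}
\end{equation}
with diagonal, possibly indefinite, matrices ${\bf D}$ and ${\bf A}^i$. Much of the work on this class looks for conditions under which the Shor relaxation, or an equivalent conic quadratic relaxation, is exact. See \cite{BenTal14,BurerYe20,Wang22}, and \cite{Kojima26} for recent results on separable problems. Locatelli \cite{Locatelli20} derived such conditions from the KKT system of the relaxation. His analysis singles out problems with at most three constraints, and it exploits the partition of $N$ into classes $N_h$, $h\in H$, where $j$ and $j'$ belong to the same class when $A^i_{jj}=A^i_{j'j'}$ for all $i\in M$. He observes that with more constraints the approach leads to multivariate polynomial systems and becomes inefficient, and he proposes the block diagonal case for further study.

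When the relaxation is not exact, problems with a fixed number of constraints can still be solved in polynomial time. Building on work of Barvinok \cite{Barvinok93}, Bienstock \cite{Bienstock16} computes an $\eps$-feasible and $\eps$-optimal point in time polynomial in the input size and in $\log(1/\eps)$, provided one constraint is strictly convex. Grigoriev and Pasechnik \cite{Grigoriev05} decide feasibility exactly with $n^{O(m)}$ arithmetic operations. For two constraints there are methods which enumerate the KKT points \cite{Consolini17,Sakaue16}, and the one in \cite{Sakaue16} needs about $n^6$ operations. Ball, reverse ball and linear constraints are treated in \cite{Bienstock14}. These methods do not require diagonal data, and their cost is far from linear in $n$. This leaves open how much harder a diagonal QCQP really becomes when exactness fails.
\newline\newline\noindent
In this paper we answer this question as far as the exponent of $n$ is concerned. The relevant parameter is an integer $r\geq 1$ such that
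$$
\dim\,{\rm span}\{{\bf A}^1,\ldots,{\bf A}^m\}\leq r.
$$
One can always take $r=\min\{m,|H|\}$. Neither the objective function nor the linear constraints contribute to $r$. We call $\bx$ {\em $\eps$-feasible} if $f_i(\bx)\leq\eps$ for all $i\in M$, and we work under the following assumption.
\begin{assum}
\label{ass:1}
The data of (\ref{eq:qp}) are integers. The input also contains a tolerance $\eps\in(0,1]$ and integers $R\geq1$, $L\geq 2$ such that:
\begin{itemize}
\item every $\eps$-feasible point satisfies $\|\bx\|\leq R$;
\item the numbers $n$, $m$, $R$, $1/\eps$ and the absolute values of all the data are at most $2^L$.
\end{itemize}
\end{assum}
A radius $R$ exists whenever some nonnegative combination of the matrices ${\bf A}^i$ is positive definite, as assumed in \cite{BurerYe20,Locatelli20}. We need no constraint qualification and no genericity. Following \cite{Bienstock16}, to {\em solve} (\ref{eq:qp}) means either to report correctly that it is infeasible, or to return a rational $\eps$-feasible point with $f_0(\bx)\leq c^\star+\eps$, where $c^\star=+\infty$ for an infeasible problem. Running times count bit operations on a random access machine.

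Let $k=\max\{1,\lfloor r/2\rfloor\}$. Under Assumption \ref{ass:1} we prove the following.
\begin{itemize}
\item For fixed $r$ and $\eta>0$, problem (\ref{eq:qp}) can be solved in time $(n+|H|^{k+\eta})(mL)^{O(m)}$ (Theorem \ref{thm:main}).
\item Under the Strong Exponential Time Hypothesis (SETH), for $r\geq4$ it cannot be solved in time $n^{k-\eta}(mL)^{m^{O(1)}}$ (Theorem \ref{thm:lower}). For $r\leq 3$ we have $k=1$, which is needed just to write down the solution.
\item Under SETH, for $r\geq 3$ block diagonal problems with blocks of order at most $r-1$ cannot be solved in time $n^{r-1-\eta}(mL)^{m^{O(1)}}$ (Theorem \ref{thm:block}).
\end{itemize}
The lower bounds use $m=O((\log\log n)^2)$ constraints. Thus, $k$ is the best exponent which depends on $r$ alone. We do not claim that it is the best one for each fixed value of $m$.

The algorithm searches over the Lagrange multipliers. At a suitable KKT point all but $m+r$ variables are explicit rational functions of the multipliers, and this confines the multipliers to a region made of roughly $|H|^k$ simple pieces. Substituting the rational functions into the constraints gives polynomial systems whose degree grows with $n$. We replace them by systems of degree $O(L)$, and we build the systems for all pieces together, so that each costs $(mL)^{O(m)}$ on average, up to a factor $|H|^\eta$.

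Several ingredients come from earlier work. The elimination of primal variables through the KKT system, and the ordering of each class by its objective coefficients, are used in \cite{Locatelli20}; a general elimination of this type underlies \cite{Grigoriev05}. Bounding the number of negative eigenvalues of the Lagrangian at a minimizer is classical (see \cite{Yuan90} for two constraints). Our perturbation is of the kind used in \cite{Emiris95}. Summing truncated expansions is the idea behind the fast multipole method \cite{Greengard87}, and our subdivision of the multiplier space follows the sampling and shallow cutting techniques of \cite{Clarkson88,Matousek92}. The lower bounds use the dimension reduction of Williams \cite{Williams18}.

Section \ref{sec:kkt} describes the KKT points we search for. Section \ref{sec:poly} constructs the polynomial approximations, and Section \ref{sec:cover} the cover of the multiplier space. The algorithm is assembled in Section \ref{sec:alg}, and the lower bounds are proved in Section \ref{sec:lower}.

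\section{KKT points with few nonconvex variables}
\label{sec:kkt}
In Sections \ref{sec:kkt}--\ref{sec:alg} the numbers $r$ and $\eta$ are fixed, and the constants hidden in $O(\cdot)$ depend only on them. Decreasing the tolerance preserves the bound on $\|\bx\|$, so we take $\eps=2^{-L}$.

Choose a basis of the span of the matrices ${\bf A}^i$ among these matrices, and append zero matrices until there are $r$ of them. Let $\boldsymbol{\alpha}_j\in\mathbb{Z}^r$ collect their $j$-th diagonal entries. By Cramer's rule there is a linear map $\bga:\R^m\rightarrow\R^r$, with rational coefficients of $O(L)$ bits, such that
$$
\sum_{i\in M}\mu_iA^i_{jj}=\boldsymbol{\alpha}_j^\top\bga(\bmu),\qquad j\in N.
$$
We first perturb the objective function. Let
$$
Y=(r+1)!\,2^{rL},\qquad \delta=\frac{1}{8Y2^{(r+3)L}},\qquad \tau=\frac{\delta^{r+1}}{4Y},\qquad
\tilde D_{jj}=D_{jj}+\sum_{s=0}^{r}\delta^{s+1}j^s,
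$$
and let $\tilde f_0$ be obtained from $f_0$ by replacing ${\bf D}$ with $\tilde{\bf D}$. Note that $\log(1/\tau)=O(L)$. Since $0\leq\tilde D_{jj}-D_{jj}\leq2\delta$, we have
\begin{equation}
\label{eq:pert}
f_0(\bx)\leq\tilde f_0(\bx)\ \ \mbox{for all }\bx,\qquad \tilde f_0(\bx)\leq f_0(\bx)+\eps/4\ \ \mbox{if }\|\bx\|\leq R.
\end{equation}
In the Lagrangian of the perturbed problem, $x_j^2$ and $2x_j$ have the coefficients
$$
\nu_j(\bga)=\tilde D_{jj}+\boldsymbol{\alpha}_j^\top\bga,\qquad e_j(\bmu)=c_j+\sum_{i\in M}\mu_ia_{ij},
$$
where $\bga=\bga(\bmu)$. The perturbation prevents many $\nu_j$ from being small at the same point.
\begin{prop}
\label{prop:generic}
For every $\bga\in\R^r$, at most $r$ indices $j\in N$ satisfy $|\nu_j(\bga)|\leq\tau$.
\end{prop}
\begin{proof}
Let $J\subseteq N$ with $|J|=r+1$. By Cramer's rule there is a nonzero $\by\in\mathbb{Z}^J$ with $\sum_{j\in J}y_j\boldsymbol{\alpha}_j={\bf 0}$ and $\|\by\|_1\leq Y$. Then
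$$
\sum_{j\in J}y_j\nu_j(\bga)=\sum_{j\in J}y_jD_{jj}+\sum_{s=0}^r\delta^{s+1}\sum_{j\in J}y_jj^s.
$$
The right-hand side is a polynomial in $\delta$ with integer coefficients of absolute value at most $Y2^{rL}$. They are not all zero, because the Vandermonde matrix $(j^s)_{j\in J,\,0\leq s\leq r}$ is nonsingular. Since $\delta\leq1/(4Y2^{rL})$, the terms after the first nonzero one add up to at most half of it in absolute value. Hence
$$
Y\max_{j\in J}|\nu_j(\bga)|\geq\delta^{r+1}/2=2Y\tau .
$$
\end{proof}
Let $F=2^{O(L)}$ be a positive integer which bounds $|f_0|$ and $|\tilde f_0|$ on the ball of radius $R+1$, and set
$$
K=32F/\eps^2,\qquad\kappa=m+r.
$$
\begin{prop}
\label{prop:kkt}
If (\ref{eq:qp}) is feasible, there exist $\bar\bx$ with $\|\bar\bx\|\leq R$ and $\bar\bmu\in[0,K]^m$ such that, with $\bar\bga=\bga(\bar\bmu)$,
\begin{subequations}
\begin{align}
&\tilde f_0(\bar\bx)\leq c^\star+\eps/4,\qquad f_i(\bar\bx)\leq\eps/4 && i\in M, \label{eq:kkt1}\\
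&\nu_j(\bar\bga)\bar x_j+e_j(\bar\bmu)=0 && j\in N, \label{eq:kkt2}\\
&|\{j\in N:\ \nu_j(\bar\bga)\leq\tau\}|\leq\kappa. \label{eq:kkt3}
\end{align}
\end{subequations}
\end{prop}
\begin{proof}
Write $s_+=\max\{s,0\}$, and let $\bar\bx$ minimize
$$
\Psi(\bx)=\tilde f_0(\bx)+K\sum_{i\in M}f_i(\bx)_+^2
$$
over $\|\bx\|\leq R+1$. Comparison with an optimal solution of (\ref{eq:qp}) gives $\Psi(\bar\bx)\leq\min\{F,c^\star+\eps/4\}$. Therefore $Kf_i(\bar\bx)_+^2\leq2F$, and (\ref{eq:kkt1}) holds. In particular $\|\bar\bx\|\leq R$, so that $\bar\bx$ is an unconstrained local minimizer of the continuously differentiable function $\Psi$. The equation $\nabla\Psi(\bar\bx)={\bf 0}$ is (\ref{eq:kkt2}) with $\bar\mu_i=2Kf_i(\bar\bx)_+\in[0,K]$.

Suppose that $\nu_j(\bar\bga)<0$ for $m+1$ indices. Then some ${\bf d}\neq{\bf 0}$ supported on these indices is orthogonal to $\nabla f_i(\bar\bx)$ for all $i\in M$. By (\ref{eq:kkt2}) it is also orthogonal to $\nabla\tilde f_0(\bar\bx)$. Using $f_i(\bar\bx+t{\bf d})=f_i(\bar\bx)+t^2{\bf d}^\top{\bf A}^i{\bf d}$ and $|(a+s)_+^2-a_+^2-2a_+s|\leq s^2$, we obtain
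$$
\Psi(\bar\bx+t{\bf d})=\Psi(\bar\bx)+t^2\sum_{j\in N}\nu_j(\bar\bga)d_j^2+o(t^2)\qquad\mbox{as }t\rightarrow0,
$$
which contradicts minimality. So at most $m$ of the numbers $\nu_j(\bar\bga)$ are negative. By Proposition \ref{prop:generic} at most $r$ of them lie in $[0,\tau]$, which proves (\ref{eq:kkt3}).
\end{proof}
The exactness conditions in \cite{Locatelli20} aim at showing that all the coefficients $\nu_j$ are positive. Proposition \ref{prop:kkt} says that, with no condition at all, this is true up to $\kappa$ exceptions. It remains to find the exceptions and the multipliers.

\section{Polynomial models for the convex variables}
\label{sec:poly}
Sort each class $N_h$ by nondecreasing $\tilde D_{jj}$. Each of its first $\kappa$ indices (all of them, if $|N_h|\leq\kappa$) forms a group by itself, called a {\em head}. The remaining indices, if any, form one group, called a {\em tail}. The set ${\cal G}$ of all groups is a partition of $N$, and
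\begin{equation}
\label{eq:groups}
|{\cal G}|\leq\min\{n,(\kappa+1)|H|\}.
\end{equation}
For $g\in{\cal G}$, let $t_g$ be the affine function $\nu_j$ of the first index of $g$. Since $\boldsymbol{\alpha}_j$ is constant on each class,
$$
\nu_j=t_g+d_j\quad\mbox{with a constant }d_j\geq0,\qquad j\in g.
$$
If a tail satisfied $t_g(\bar\bga)\leq\tau$, so would the $\kappa$ heads before it, contrary to (\ref{eq:kkt3}). Hence
\begin{equation}
\label{eq:few}
t_g(\bar\bga)\leq\tau\ \mbox{ holds for at most $\kappa$ groups, and all of them are heads.}
\end{equation}
Fix a cube $\Omega\subset\R^r$ with integer vertices of $O(L)$ bits which contains $\bga([0,K]^m)$ in its interior. Let $V=2^{O(L)}$ bound all $|t_g|$ on $\Omega$, and let $\Lambda=O(L)$ be a positive integer such that
\begin{equation}
\label{eq:Lambda}
(r+1)V\leq2^\Lambda\tau.
\end{equation}
For $g\in{\cal G}$ and $p\in\{0,\ldots,\Lambda\}$, define the slab
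$$
W_{g,p}=\left\{\bga:\ \max\{\tau,\,2^p\tau/6\}\leq t_g(\bga)\leq2^p\tau\right\}.
$$
The contribution of variable $j$ to the objective and to the constraints, and the value assigned to this variable by (\ref{eq:kkt2}), are
$$
\boldsymbol{\phi}_j(x)=\left(\tilde D_{jj}x^2+2c_jx,\ \ (A^i_{jj}x^2+2a_{ij}x)_{i\in M}\right)\in\R^{m+1},\qquad
x_j(\bmu)=-\frac{e_j(\bmu)}{\nu_j(\bga(\bmu))}.
$$
On each slab, the contribution of a whole group is close to a polynomial of low degree.
\begin{prop}
\label{prop:poly}
In total time $n(mL)^{O(m)}$ one can compute polynomial maps ${\bf P}_{g,p}:\R^m\rightarrow\R^{m+1}$, for all $g\in{\cal G}$ and $p\in\{0,\ldots,\Lambda\}$, such that
\begin{equation}
\label{eq:approx}
\Big\|{\bf P}_{g,p}(\bmu)-\sum_{j\in g}\boldsymbol{\phi}_j(x_j(\bmu))\Big\|_\infty\leq\frac{|g|\,\eps}{8n}\qquad\mbox{if }\bmu\in[0,K]^m,\ \bga(\bmu)\in W_{g,p}.
\end{equation}
They have degree $O(L)$. Their coefficients have $(mL)^{O(1)}$ bits and share one common denominator.
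\end{prop}
\begin{proof}
For $j\in g$ let $\hat\nu_j=2^p\tau+d_j$. On $W_{g,p}$ we have $\nu_j\geq\tau$ and $1/6\leq\nu_j/\hat\nu_j\leq1$. For an integer $d\geq 1$, consider
$$
\hat x_j(\bmu)=-\frac{e_j(\bmu)}{\hat\nu_j}\sum_{s=0}^{d-1}\left(1-\frac{\nu_j(\bga(\bmu))}{\hat\nu_j}\right)^s
=x_j(\bmu)\left[1-\left(1-\frac{\nu_j(\bga(\bmu))}{\hat\nu_j}\right)^d\right].
$$
This is a polynomial of degree at most $d$. For $\bmu$ as in (\ref{eq:approx}),
$$
|\hat x_j(\bmu)|\leq|x_j(\bmu)|\leq|e_j(\bmu)|/\tau\leq2^{O(L)},\qquad|\hat x_j(\bmu)-x_j(\bmu)|\leq(5/6)^d\,2^{O(L)}.
$$
On this range $\boldsymbol{\phi}_j$ has Lipschitz constant $2^{O(L)}$. So for a suitable $d=O(L)$ the polynomial map $\boldsymbol{\phi}_j(\hat x_j(\bmu))$ is within $\eps/(16n)$ of $\boldsymbol{\phi}_j(x_j(\bmu))$.

This map has at most $(2d+1)^m$ monomials and can be expanded exactly in time $(mL)^{O(m)}$. Each monomial is at most $K^{2d}$ on $[0,K]^m$. Therefore, rounding all coefficients to a common number $O(L^2+mL)$ of binary places adds an error of at most $\eps/(16n)$. Let ${\bf P}_{g,p}$ be the sum of the rounded maps over $j\in g$. In all, $n(\Lambda+1)$ pairs $(j,p)$ are processed.
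\end{proof}
Different groups have different slabs, and the common refinement of all slabs has too many cells for our purpose. The next result shows that a simplex can be covered by a few sets, each of which lies in one slab of {\em every} group satisfying $t_g\geq\tau$ on the simplex.

Let $\Delta\subseteq\Omega$ be an $r$-dimensional simplex with vertices ${\bf v}_0,\ldots,{\bf v}_r$ and barycentric coordinates $\beta_0,\ldots,\beta_r$. For ${\bf q}\in\{0,\ldots,\Lambda\}^{r+1}$ define the {\em box}
$$
\Delta_{\bf q}=\left\{\bga\in\Delta:\ \beta_s(\bga)\leq2^{-q_s}\mbox{ for all }s,\ \ \beta_s(\bga)\geq2^{-q_s-1}\mbox{ whenever }q_s<\Lambda\right\}.
$$
These $(\Lambda+1)^{r+1}$ boxes cover $\Delta$.
\begin{prop}
\label{prop:box}
Let $t_g\geq\tau$ on $\Delta$. Set $\hat t=\sum_{s=0}^r2^{-q_s}t_g({\bf v}_s)$, and let $p=p(g,\Delta,{\bf q})$ be the smallest nonnegative integer with $2^p\tau\geq\hat t$. Then $p\leq\Lambda$ and $\Delta_{\bf q}\subseteq W_{g,p}$.
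\end{prop}
\begin{proof}
We have $\hat t\leq(r+1)V$, so $p\leq\Lambda$ by (\ref{eq:Lambda}). Let $\bga\in\Delta_{\bf q}$. Then $\beta_s(\bga)\leq2^{-q_s}\leq2\beta_s(\bga)+2^{-\Lambda}$ for all $s$. Multiplying by $t_g({\bf v}_s)>0$ and summing, we get
$$
\tau\leq t_g(\bga)\leq\hat t\leq2t_g(\bga)+(r+1)2^{-\Lambda}V\leq2t_g(\bga)+\tau\leq3t_g(\bga).
$$
Thus $t_g(\bga)\leq2^p\tau\leq2\hat t\leq6t_g(\bga)$.
\end{proof}

\section{A cover of the multiplier space}
\label{sec:cover}
We use two known results. In both, $C_0$ is a constant which depends only on $r$.
\begin{itemize}
\item {\em Nets} \cite{Matousek95}. Given $s\leq 2^L$ affine functions on $\R^r$ with coefficients of $O(L)$ bits, and an integer $\rho\geq2$, one can select deterministically, in time $s(\rho L)^{O(1)}$, at most $C_0\rho\log\rho$ of them with the following property. At every point where the selected functions are nonnegative, at most $s/\rho$ of the given functions are negative. Such a selection is called a $(1/\rho)$-net.
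\item {\em Triangulations} \cite{Clarkson88,McMullen70}. An $r$-dimensional polytope defined by $s$ inequalities with coefficients of $O(L)$ bits can be divided, in time $(sL)^{O(1)}$, into at most $C_0s^{\lfloor r/2\rfloor}$ simplices spanned by its vertices. This is the bottom-vertex triangulation. The bound also holds for polytopes which are not simple, by the upper bound theorem for flags \cite{Billera00}.
\end{itemize}
We build a rooted tree. Each node carries a list ${\cal S}\subseteq{\cal G}$, and each node other than the root also carries a simplex. The list of the root is ${\cal G}$. Let $\rho\geq4(r+1)$ be an integer, to be chosen below.

A node is a leaf if $|{\cal S}|\leq(\kappa+1)C_0\rho^2\log\rho$. Otherwise its children are obtained as follows.
\begin{enumerate}
\item For $a=0,\ldots,\kappa$, compute a $(1/\rho)$-net ${\cal R}_a$ for the functions $t_g-\tau$ with $g\in{\cal S}\setminus({\cal R}_0\cup\cdots\cup{\cal R}_{a-1})$. These nets are pairwise disjoint.
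\item Triangulate each polytope $\Gamma_a=\{\bga\in\Omega:\ t_g(\bga)\geq\tau,\ g\in{\cal R}_a\}$ which has a nonempty interior.
\item For each resulting simplex $\Delta$, create a child with simplex $\Delta$ and list
$$
{\cal S}'=\{g\in{\cal S}:\ t_g<\tau\mbox{ at some vertex of }\Delta\}.
$$
The groups in ${\cal S}\setminus{\cal S}'$ are said to be {\em settled} at this child. They satisfy $t_g\geq\tau$ on $\Delta$. For every ${\bf q}\in\{0,\ldots,\Lambda\}^{r+1}$, store at the child the polynomial map
\begin{equation}
\label{eq:stored}
\sum_{g\in{\cal S}\setminus{\cal S}'}{\bf P}_{g,\,p(g,\Delta,{\bf q})}.
\end{equation}
\end{enumerate}
The simplex of a child is not required to lie in that of its parent. All vertices are therefore determined by hyperplanes $t_g=\tau$ and facets of $\Omega$, and they have $O(L)$ bits at every depth.
\begin{prop}
\label{prop:tree}
For a suitable $\rho=(2m)^{O(1)}$ the following hold.
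\begin{itemize}
\item[(i)] The tree has depth at most $L$, and the lists of its leaves have size $(2m)^{O(1)}$.
\item[(ii)] The tree has at most $|H|^{k+\eta}(mL)^{O(1)}$ nodes. Given the maps ${\bf P}_{g,p}$, it can be built, together with all the sums (\ref{eq:stored}), in time $|H|^{k+\eta}(mL)^{O(m)}$.
\item[(iii)] If (\ref{eq:qp}) is feasible, there is a leaf such that $\bar\bga$ lies in every simplex on the path from the root to this leaf.
\end{itemize}
\end{prop}
\begin{proof}
Consider a node which is not a leaf. At each point of $\Gamma_a$, the number of groups $g\in{\cal S}$ with $t_g<\tau$ is at most
$$
|{\cal S}|/\rho+\kappa C_0\rho\log\rho\leq2|{\cal S}|/\rho,
$$
where the second term accounts for the earlier nets. A simplex has $r+1$ vertices, so each child satisfies
$$
|{\cal S}'|\leq\frac{2(r+1)}{\rho}|{\cal S}|\leq\frac{|{\cal S}|}{2}.
$$
The number of children is at most $B=(\kappa+1)C_0(C_0\rho\log\rho+2r)^k$. Since $\eta>0$, we can choose $\rho=(2m)^{O(1)}$ such that
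$$
B\leq\left(\frac{\rho}{2(r+1)}\right)^{k+\eta}.
$$
Statement (i) now follows from $|{\cal G}|\leq n\leq2^L$.

By the choice of $\rho$, the sum of $|{\cal S}'|^{k+\eta}$ over the children of a node is at most $|{\cal S}|^{k+\eta}$. Hence, at each depth, the sizes of the lists add up to at most $|{\cal G}|^{k+\eta}$. A node which is not a leaf has a nonempty list and at most $B$ children, and Steps 1--3 take time $|{\cal S}|(mL)^{O(m)}$ at this node. Summing over the depths and using (\ref{eq:groups}) gives (ii).

For (iii), consider again a node which is not a leaf. By (\ref{eq:few}), one of its $\kappa+1$ disjoint nets, say ${\cal R}_a$, contains only groups with $t_g(\bar\bga)>\tau$. Then $\bar\bga$ is an interior point of $\Gamma_a$, so it belongs to the simplex of some child. Starting at the root and repeating this step, we reach the required leaf.
\end{proof}

\section{The algorithm}
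\label{sec:alg}
The last tool is the decision procedure of Renegar \cite{Renegar92}. It decides whether a system of $s$ polynomial equations and inequalities (strict or not) of degree at most $d$ in $v$ real unknowns is solvable. Its running time is $(sd)^{O(v)}$ times a fixed polynomial in the bit size of the coefficients.
\begin{thm}
\label{thm:main}
Fix $r\geq1$ and $\eta>0$, and let $k=\max\{1,\lfloor r/2\rfloor\}$. There is a deterministic algorithm which solves every diagonal QCQP satisfying Assumption \ref{ass:1} and $\dim{\rm span}\{{\bf A}^i:i\in M\}\leq r$ in time
$$
\left(n+|H|^{k+\eta}\right)(mL)^{Cm},
$$
where $C$ depends only on $r$ and $\eta$.
\end{thm}
\begin{proof}
The map $\bga$, the classes and the groups are found by elimination and sorting in time $n(mL)^{O(1)}$. We then compute the maps of Proposition \ref{prop:poly} and the tree of Proposition \ref{prop:tree}.

{\em The systems associated with a leaf.} Consider a leaf with list ${\cal S}$, and the arrangement in $\R^r$ of the following hyperplanes:
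\begin{itemize}
\item those spanned by the facets of $\Omega$;
\item $\beta_s=0$ and $\beta_s=2^{-p}$, $0\leq p\leq\Lambda$, for each barycentric coordinate of each simplex on the path to the leaf;
\item $t_g=2^p\tau$, $0\leq p\leq\Lambda$, for each $g\in{\cal S}$ such that $t_g$ is not constant.
\end{itemize}
There are $(mL)^{O(1)}$ hyperplanes. Since $r$ is fixed, the relatively open cells of the arrangement, of all dimensions, can be listed in time $(mL)^{O(1)}$. For a cell ${\cal C}$, let $Z$ be the set of groups $g\in{\cal S}$ with $t_g\leq\tau$ on ${\cal C}$. We keep ${\cal C}$ if it lies in $\Omega$ and in all the simplices on the path, and if $Z$ consists of at most $\kappa$ heads. In this case we identify $Z$ with a subset of $N$.

A cell which is kept lies in one box of each simplex on the path. Take the sums (\ref{eq:stored}) stored for these boxes. Moreover, for each $g\in{\cal S}\setminus Z$ there is some $p\in\{1,\ldots,\Lambda\}$ with $2^{p-1}\tau<t_g\leq2^p\tau$ on ${\cal C}$, so that ${\cal C}\subseteq W_{g,p}$. Take the corresponding maps ${\bf P}_{g,p}$ as well, and let ${\bf P}$ be the sum of everything taken. Computing ${\bf P}$ requires only $(mL)^{O(1)}$ additions of polynomial maps. Define
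$$
(G_0,\ldots,G_m)(\bmu,\bx_Z)={\bf P}(\bmu)+\sum_{j\in Z}\boldsymbol{\phi}_j(x_j)-(0,b_1,\ldots,b_m).
$$
Let $\bx(\bmu,\bx_Z)\in\R^n$ have the entries $x_j$ for $j\in Z$ and $x_j(\bmu)$ for $j\notin Z$. Each group outside ${\cal S}$ is settled exactly once on the path. So Propositions \ref{prop:poly} and \ref{prop:box} show that, for $\bmu\in[0,K]^m$ with $\bga(\bmu)\in{\cal C}$ and for $\bx=\bx(\bmu,\bx_Z)$,
\begin{equation}
\label{eq:model}
|G_0-\tilde f_0(\bx)|\leq\frac{\eps}{8},\qquad|G_i-f_i(\bx)|\leq\frac{\eps}{8}\ \ (i\in M),\qquad\nu_j(\bga(\bmu))\geq\tau\ \ (j\notin Z).
\end{equation}
With the cell and a number $\zeta$ we associate the system
\begin{equation}
\label{eq:system}
\begin{array}{l}
\bmu\in[0,K]^m,\qquad\bga(\bmu)\in{\cal C},\qquad\bx_Z\in[-R,R]^Z,\\[6pt]
G_0(\bmu,\bx_Z)\leq\zeta,\qquad G_i(\bmu,\bx_Z)\leq\eps/2\quad i\in M.
\end{array}
\end{equation}
It has at most $2m+r$ unknowns and $(mL)^{O(1)}$ conditions of degree $O(L)$, with coefficients of $(mL)^{O(1)}$ bits. Its solvability is therefore decided in time $(mL)^{O(m)}$.

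{\em The search.} By bisection, find the smallest multiple $\zeta$ of $\eps/8$ in $[-F-1,F+1]$ such that (\ref{eq:system}) is solvable for some kept cell of some leaf. If there is none, report that (\ref{eq:qp}) is infeasible. By Proposition \ref{prop:tree}(ii), this takes time $|H|^{k+\eta}(mL)^{O(m)}$.

Suppose that (\ref{eq:qp}) is feasible. At the leaf given by Proposition \ref{prop:tree}(iii), the cell containing $\bar\bga$ is kept, in view of (\ref{eq:few}). By (\ref{eq:kkt2}) we have $\bx(\bar\bmu,\bar\bx_Z)=\bar\bx$. By (\ref{eq:kkt1}) and (\ref{eq:model}), at $(\bar\bmu,\bar\bx_Z)$ it holds that $G_0\leq c^\star+3\eps/8$ and $G_i\leq3\eps/8$ for $i\in M$. Hence the search succeeds, and it gives $\zeta\leq c^\star+\eps/2$. In particular, a report of infeasibility is always correct.

{\em Recovering a point.} Suppose that the search succeeds, and take a system which is solvable for the final value of $\zeta$. By (\ref{eq:pert}) and (\ref{eq:model}), each of its solutions gives a point $\bx=\bx(\bmu,\bx_Z)$ with
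$$
f_0(\bx)\leq\zeta+\eps/8\leq c^\star+5\eps/8,\qquad f_i(\bx)\leq5\eps/8\quad i\in M.
$$
Bisecting the range of each unknown $O(L)$ times, with the same decision procedure, we find a rational point $(\bmu',\bx'_Z)$ within distance $2^{-C_1L}$ of a solution, for any prescribed constant $C_1$. At that solution all the denominators $\nu_j$, $j\notin Z$, are at least $\tau$, and $1/\tau$ and all the other quantities involved are at most $2^{O(L)}$. So, for $C_1$ large enough, replacing $\bx$ by $\bx(\bmu',\bx'_Z)$ rounded to $C_1L$ binary places changes each of $f_0,\ldots,f_m$ by at most $\eps/4$. The rounded point is computed in time $n(mL)^{O(1)}$, and the algorithm returns it.
\end{proof}
\begin{rem}
For the cases studied in \cite{Locatelli20}, Theorem \ref{thm:main} gives the following under Assumption \ref{ass:1}. If $m\leq3$, the time is $n^{1+\eta}L^{O(1)}$, and this remains true after adding any fixed number of linear constraints. If $|H|$ is bounded, then so is $r$, and the time is $n(mL)^{O(m)}$. For any fixed $m\geq2$ the time is at most $n^{\lfloor m/2\rfloor+\eta}L^{O(1)}$.

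The algorithm also tests exactness up to the tolerance. Let $v^\star$ be the Shor bound, assumed finite. Either the algorithm returns an $\eps$-feasible point of value at most $v^\star+\eps$, or its output shows that $c^\star>v^\star$.
\end{rem}

\section{Lower bounds}
\label{sec:lower}
SETH states that for every $\eta>0$ there is some $q$ such that $q$-SAT with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. In the problem of $k$ orthogonal vectors, we are given $k$ lists of $Q$ vectors in $\{0,1\}^d$. We ask whether one vector can be chosen from each list so that the entrywise product of the chosen vectors is zero. We use the following consequence of SETH \cite{Williams05,Vassilevska18}:
\begin{quote}
For all $k\geq2$ and $\eta>0$ there is a constant $c$ such that the problem of $k$ orthogonal vectors with $d=\lceil c\log Q\rceil$ cannot be decided in time $O(Q^{k-\eta})$.
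\end{quote}
In this section $k\geq2$ is fixed, and hidden constants may depend on it.

We go through an intermediate problem, which we call {\em product selection}. Its input consists of integer matrices ${\bf U}_{aj}$ of order $\ell$, for $a=1,\ldots,k$ and $j=1,\ldots,Q$, vectors ${\bf u},{\bf v}\in\mathbb{Z}^\ell$, and an integer $T$. The question is whether there are $j_1,\ldots,j_k$ such that
\begin{equation}
\label{eq:product}
{\bf v}^\top{\bf U}_{kj_k}\cdots{\bf U}_{1j_1}{\bf u}=T.
\end{equation}
Let $w\geq\max\{\ell,2\}$ be an integer which bounds $\|{\bf u}\|$, $\|{\bf v}\|$ and the spectral norms of all the matrices. We may assume that $|T|\leq w^{k+2}$. Set
\begin{equation}
\label{eq:epslow}
\Theta=w^k,\qquad\eps=\frac{1}{2000\,k^3Q^3w^{2k+4}}.
\end{equation}
Both reductions use variables $\bx_{aj}=(\by_{aj},z_{aj})\in\R^\ell\times\R$ and $\bth\in\R^k$, and the $k\ell+1$ linear equations
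\begin{equation}
\label{eq:chain}
\sum_j\by_{1j}={\bf u},\qquad\sum_j\by_{a+1,j}=\sum_j{\bf U}_{aj}\by_{aj}\ \ (a<k),\qquad{\bf v}^\top\sum_j{\bf U}_{kj}\by_{kj}=T.
\end{equation}
A solution of (\ref{eq:product}) gives a solution of (\ref{eq:chain}), which we call {\em pure}. Namely, set $\theta_a=j_a$ and $\bx_{aj}={\bf 0}$ for $j\neq j_a$. Set $\by_{aj_a}={\bf U}_{a-1,j_{a-1}}\cdots{\bf U}_{1j_1}{\bf u}$, whose norm is at most $\Theta$, and choose $z_{aj_a}$ so that $\|\bx_{aj_a}\|=\Theta$. The next result is a converse which tolerates errors.
\begin{prop}
\label{prop:sound}
Suppose that each scalar equation in (\ref{eq:chain}) holds with an error of at most $\eps$, and that
\begin{equation}
\label{eq:variance}
\sum_{a=1}^k\sum_{j=1}^Q(j-\theta_a)^2\|\bx_{aj}\|^2\leq16kQ^2\eps.
\end{equation}
Then (\ref{eq:product}) has a solution.
\end{prop}
\begin{proof}
Let $j_a$ be an element of $\{1,\ldots,Q\}$ nearest to $\theta_a$. Every other element has distance at least $1/2$ from $\theta_a$. By (\ref{eq:variance}) and the Cauchy--Schwarz inequality,
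$$
\sum_{j\neq j_a}\|\by_{aj}\|\leq\omega:=8\sqrt{kQ^3\eps}.
$$
Note that $\eps\leq\omega$, so that each vector equation in (\ref{eq:chain}) has a residual of norm at most $w\omega$. Let
$$
E_a=\|\by_{aj_a}-{\bf U}_{a-1,j_{a-1}}\cdots{\bf U}_{1j_1}{\bf u}\|.
$$
Then $E_1\leq3w\omega$ and $E_{a+1}\leq wE_a+3w\omega$, whence $E_k\leq3kw^k\omega$. The last equation in (\ref{eq:chain}) now gives
$$
|{\bf v}^\top{\bf U}_{kj_k}\cdots{\bf U}_{1j_1}{\bf u}-T|\leq w^2E_k+w^2\omega+\eps\leq5kw^{k+2}\omega<1,
$$
where the last inequality follows from (\ref{eq:epslow}). The left-hand side is an integer, so it is zero.
\end{proof}
It remains to enforce (\ref{eq:variance}) with as few linearly independent Hessians as possible. In the programs below each equation stands for two inequalities. To obtain integer data in the format (\ref{eq:qp}), we multiply all constraints by $2$, which only makes $\eps$-feasibility more restrictive.

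\subsection{The diagonal case}
Consider the diagonal QCQP
\begin{equation}
\label{eq:hard}
\begin{array}{lll}
\min & \sum_{a=1}^k\left(\sum_jj^2\|\bx_{aj}\|^2-\Theta^2\theta_a^2\right) & \\[6pt]
& \sum_j\|\bx_{aj}\|^2=\Theta^2 & a=1,\ldots,k\\[6pt]
& \sum_jj\|\bx_{aj}\|^2=\Theta^2\theta_a & a=1,\ldots,k\\[6pt]
& \mbox{equations (\ref{eq:chain}).}
\end{array}
\end{equation}
On the feasible set, the $a$-th term of the objective is $\Theta^2$ times the variance of the distribution on $\{1,\ldots,Q\}$ with weights $\|\bx_{aj}\|^2/\Theta^2$. The Hessians of the constraints span a space of dimension at most $2k$.
\begin{prop}
\label{prop:reduction}
Problem (\ref{eq:hard}), with $\eps$ as in (\ref{eq:epslow}), satisfies Assumption \ref{ass:1} with
\begin{equation}
\label{eq:sizes}
n=O(Q\ell),\qquad m=O(\ell),\qquad L=O(\log(Qw)).
\end{equation}
Solving it decides the instance of product selection.
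\end{prop}
\begin{proof}
At an $\eps$-feasible point we have $\sum_j\|\bx_{aj}\|^2\leq2\Theta^2$ and $|\theta_a|\leq3Q$. So we can take $R=O(\Theta+Q)$, and (\ref{eq:sizes}) follows.

We answer yes exactly when a point of value at most $\eps$ is returned. If (\ref{eq:product}) has a solution, the pure solution is feasible with value $0$, so the answer is yes. Conversely, at an $\eps$-feasible point, expanding the square gives
$$
\sum_j(j-\theta_a)^2\|\bx_{aj}\|^2\leq\sum_jj^2\|\bx_{aj}\|^2-\Theta^2\theta_a^2+\eps(2|\theta_a|+\theta_a^2).
$$
The last term is at most $15Q^2\eps$. If the objective value is at most $\eps$, summing over $a$ gives (\ref{eq:variance}), and Proposition \ref{prop:sound} applies.
\end{proof}
\begin{thm}
\label{thm:lower}
Assume SETH, and fix $r\geq4$, $\eta>0$ and $C\geq1$. No algorithm solves all diagonal QCQPs satisfying Assumption \ref{ass:1} and $\dim{\rm span}\{{\bf A}^i:i\in M\}\leq r$ in time
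$$
n^{\lfloor r/2\rfloor-\eta}\,(mL)^{Cm^C}.
$$
\end{thm}
\begin{proof}
Let $k=\lfloor r/2\rfloor\geq2$ and, without loss of generality, $\eta<1$. Take an instance of $k$ orthogonal vectors with $d=\lceil c\log Q\rceil$, for an arbitrary constant $c$. We compress the vectors by the Chinese remainder theorem, as in \cite{Williams18}.

Let $\ell=\lceil(\log\log Q)^2\rceil$ and $d'=\lceil d/\ell\rceil$. After padding with zeros, index the coordinates by pairs $(i,s)$ with $1\leq i\leq\ell$ and $1\leq s\leq d'$. Let $\pi_1,\ldots,\pi_{d'}$ be the first $d'$ primes larger than $\ell$, and let $\Pi$ be their product. Each of these primes is at most $(\log Q)^{O(1)}$, so
$$
\log\Pi=O(d'\log\log Q)=o(\log Q).
$$
Replace the $j$-th vector $\boldsymbol{\xi}^{aj}$ of list $a$ by the diagonal matrix ${\bf U}_{aj}$ whose $i$-th diagonal entry is the integer in $[0,\Pi)$ congruent to $\xi^{aj}_{is}$ modulo $\pi_s$ for every $s$. Let ${\bf u}={\bf v}=(1,\ldots,1)^\top$ and $w=\ell\Pi$. For every $s$,
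$$
{\bf v}^\top{\bf U}_{kj_k}\cdots{\bf U}_{1j_1}{\bf u}\equiv\sum_{i=1}^\ell\prod_{a=1}^k\xi^{aj_a}_{is}\pmod{\pi_s}.
$$
The sum on the right lies between $0$ and $\ell<\pi_s$. Hence the chosen vectors have zero product if and only if the integer on the left is a multiple of $\Pi$. This integer lies in $[0,\ell\Pi^k)$. It is therefore enough to decide product selection for $\ell\Pi^{k-1}=Q^{o(1)}$ values of $T$.

By Proposition \ref{prop:reduction}, each value leads to a QCQP with $n=Q^{1+o(1)}$, $m=O((\log\log Q)^2)$ and $L=O(\log Q)$, which can be written down in time $Q^{1+o(1)}$. For these parameters,
$$
(mL)^{Cm^C}=2^{(\log\log Q)^{O(1)}}=Q^{o(1)}.
$$
An algorithm as in the statement would thus decide the problem of $k$ orthogonal vectors in time $Q^{k-\eta+o(1)}$ for every $c$, contrary to SETH.
\end{proof}
Since $|H|\leq n$, the exponent of $|H|$ in Theorem \ref{thm:main} cannot be taken below $\lfloor r/2\rfloor$ either, for $r\geq4$.
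\begin{rem}
The same construction gives a weaker bound for a constant number of constraints. The $k$-SUM problem asks for one integer from each of $k$ lists of length $Q$, with sum zero. It is product selection with $\ell=2$, ${\bf u}=(1,0)^\top$, ${\bf v}=(0,1)^\top$ and $T=0$, where the integer $s$ is represented by the matrix $\left(\begin{smallmatrix}1&0\\s&1\end{smallmatrix}\right)$. Then (\ref{eq:hard}) has $m=8k+2$ constraints. Solving it in time $n^{\lceil k/2\rceil-\eta}L^{O(1)}$, for some $k\geq3$, would refute the conjecture that $k$-SUM on polynomially bounded integers needs time $Q^{\lceil k/2\rceil-o(1)}$.
\end{rem}

\subsection{The block diagonal case}
Problem (\ref{eq:hard}) spends two Hessians on each list. With small non-diagonal blocks, one Hessian can be shared by all the lists.
\begin{thm}
\label{thm:block}
Assume SETH, and fix $r\geq3$, $\eta>0$ and $C\geq1$. Consider the problems (\ref{eq:qp}) whose matrices have a common block diagonal structure with blocks of order at most $r-1$, and which satisfy Assumption \ref{ass:1} and $\dim{\rm span}\{{\bf A}^i:i\in M\}\leq r$. No algorithm solves all of them in time
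$$
n^{r-1-\eta}\,(mL)^{Cm^C}.
$$
\end{thm}
\begin{proof}
Let $k=r-1$. In view of the proof of Theorem \ref{thm:lower}, it is enough to prove the analogue of Proposition \ref{prop:reduction}.

For $b\in\{1,\ldots,k\}\setminus\{a\}$ introduce new variables ${\bf p}_{ajb}\in\R^{\ell+1}$, and use ${\bf p}_{aja}$ as an abbreviation for $j\bx_{aj}$. Let $\sigma=k\Theta^2$, and define the quadratic forms
$$
S=\sum_{a,j}\|\bx_{aj}\|^2,\qquad P=\sum_{a,j,b}\|{\bf p}_{ajb}\|^2,\qquad X_b=\sum_{a,j}\bx_{aj}^\top{\bf p}_{ajb},
$$
where the sums include the terms with $a=b$. Consider the problem
$$
\begin{array}{lll}
\min & S & \\[4pt]
& S+P=\sigma(1+\|\bth\|^2) & \\[4pt]
& X_b=\sigma\theta_b,\qquad1\leq\theta_b\leq Q & b=1,\ldots,k\\[4pt]
& \mbox{equations (\ref{eq:chain}).}
\end{array}
$$
The Hessians of its constraints span a space of dimension at most $k+1=r$. A coordinate of $\bx_{aj}$ is coupled only with the same coordinate of the $k-1$ vectors ${\bf p}_{ajb}$, $b\neq a$, so the blocks have order at most $k$. At an $\eps$-feasible point we have $|\theta_b|\leq2Q$ and $S+P\leq\sigma(1+4kQ^2)+1$. Hence Assumption \ref{ass:1} and (\ref{eq:sizes}) hold.

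We answer yes exactly when a point of value at most $\sigma+\eps$ is returned. A pure solution, completed by ${\bf p}_{ajb}=\theta_b\bx_{aj}$, is feasible with value $\sigma$. Conversely, take an $\eps$-feasible point with $S\leq\sigma+\eps$. Since $\|\bth\|^2\geq k(1-\eps)^2\geq1$, we have
\begin{align*}
\sum_{a,j,b}\|{\bf p}_{ajb}-\theta_b\bx_{aj}\|^2&=P-2\sum_b\theta_bX_b+\|\bth\|^2S\\
&\leq(\|\bth\|^2-1)(S-\sigma)+\eps+2\eps\|\bth\|_1\\
&\leq\eps\left(\|\bth\|^2+2\|\bth\|_1\right)\leq8kQ^2\eps.
\end{align*}
The terms with $b=a$ on the left form the sum in (\ref{eq:variance}), so Proposition \ref{prop:sound} applies.
\end{proof}
For $r=3$, the exponent thus rises from $1$ to at least $2$ as soon as blocks of order two are allowed.

\section{Conclusion}
We have shown that bounded diagonal QCQPs with few constraints can be solved globally, to high accuracy, with an exponent arbitrarily close to $\max\{1,\lfloor r/2\rfloor\}$, where $r$ is the dimension of the span of the constraint Hessians. Only the number of classes of variables is raised to this power, and under SETH no smaller exponent depending on $r$ alone is possible in a bound of the same form. For three constraints, or for fixed numbers of constraints and classes, the time is almost linear in $n$ even when the Shor relaxation has a gap.

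The factor $(mL)^{O(m)}$ is large, and we make no claim about practical performance. It would be useful to replace the general decision procedure by a numerical method adapted to the systems (\ref{eq:system}). Two theoretical questions also remain: the exact exponent for each fixed $m\geq4$, and whether the exponent $r-1$ of Theorem \ref{thm:block} can be attained for blocks of bounded order.

\begin{thebibliography}{99}
\bibitem{Barvinok93} A.I. Barvinok, Feasibility testing for systems of real quadratic equations, {\em Discrete Comput. Geom.} 10 (1993).
\bibitem{BenTal14} A. Ben-Tal, D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, {\em Math. Program.} 143 (2014).
\bibitem{Bienstock16} D. Bienstock, A note on polynomial solvability of the CDT problem, {\em SIAM J. Optim.} 26 (2016).
\bibitem{Bienstock14} D. Bienstock, A. Michalka, Polynomial solvability of variants of the trust-region subproblem, {\em Proc. SODA} (2014).
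\bibitem{Billera00} L.J. Billera, R. Ehrenborg, Monotonicity of the cd-index for polytopes, {\em Math. Z.} 233 (2000).
\bibitem{BurerYe20} S. Burer, Y. Ye, Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, {\em Math. Program.} 181 (2020).
\bibitem{Clarkson88} K.L. Clarkson, A randomized algorithm for closest-point queries, {\em SIAM J. Comput.} 17 (1988).
\bibitem{Consolini17} L. Consolini, M. Locatelli, On the complexity of quadratic programming with two quadratic constraints, {\em Math. Program.} 164 (2017).
\bibitem{Emiris95} I.Z. Emiris, J.F. Canny, A general approach to removing degeneracies, {\em SIAM J. Comput.} 24 (1995).
\bibitem{Greengard87} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, {\em J. Comput. Phys.} 73 (1987).
\bibitem{Grigoriev05} D. Grigoriev, D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, {\em Comput. Complexity} 14 (2005).
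\bibitem{Kojima26} M. Kojima, S. Kim, N. Arima, Separable QCQPs and their exact SDP relaxations, arXiv:2604.02968 (2026).
\bibitem{Locatelli20} M. Locatelli, KKT-based primal-dual exactness conditions for the Shor relaxation, arXiv:2011.05033 (2020).
\bibitem{Matousek92} J. Matou\v{s}ek, Reporting points in halfspaces, {\em Comput. Geom.} 2 (1992).
\bibitem{Matousek95} J. Matou\v{s}ek, Approximations and optimal geometric divide-and-conquer, {\em J. Comput. System Sci.} 50 (1995).
\bibitem{McMullen70} P. McMullen, The maximum numbers of faces of a convex polytope, {\em Mathematika} 17 (1970).
\bibitem{Renegar92} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, {\em J. Symbolic Comput.} 13 (1992).
\bibitem{Sakaue16} S. Sakaue, Y. Nakatsukasa, A. Takeda, S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, {\em SIAM J. Optim.} 26 (2016).
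\bibitem{Vassilevska18} V. Vassilevska Williams, On some fine-grained questions in algorithms and complexity, {\em Proc. ICM} (2018).
\bibitem{Wang22} A.L. Wang, F. K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs, {\em Math. Program.} 193 (2022).
\bibitem{Williams05} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, {\em Theoret. Comput. Sci.} 348 (2005).
\bibitem{Williams18} R. Williams, On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity, {\em Proc. SODA} (2018).
\bibitem{Yuan90} Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, {\em Math. Program.} 47 (1990).
\end{thebibliography}

\end{document}
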